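# Random Search Is Optimal for Lipschitz Finite Sums Until the Gap Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function values are needed to find an $\varepsilon$-stationary point of an average of $n$ functions on $\mathbb R^d$, when each component is $G$-Lipschitz and only the average is $L$-smooth. Let $F_0$ be the initial gap. Above a logarithmic dimension, the minimax complexity is
$$\Theta\Big(d\,\min\{n,\,G^2/\varepsilon^2\}\,\frac{LF_0}{\varepsilon^2}\Big)$$
if and only if $\log(LF_0/\varepsilon^2)=O(G^2/\varepsilon^2)$. In this range, plain minibatch random search is optimal among all randomized algorithms, so neither variance reduction nor momentum can improve it. Beyond this range, a recursive extrapolation scheme makes the complexity sublinear in the gap, in every dimension. The same threshold decides when gradient descent is optimal for smooth Lipschitz functions.

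## 1 Introduction

Random search compares the objective at two points on a random line and moves to the better one. Chayti, El Bakkali El Kadi, Saadi and Jaggi [1] analyzed the version in which the comparison uses a minibatch. Their finite-sum result asks for smoothness of the average only, while the components need only be Lipschitz. Set
$$\kappa=\frac G\varepsilon,\qquad T=\frac{LF_0}{\varepsilon^2},\qquad m=\min\{n,\kappa^2\},\qquad \omega=\frac{\log T}{\kappa^2}.$$
Using periodic full passes, they obtain $O(\min\{d^{4/3}n^{2/3}\kappa^{2/3},\,dn\}\,T)$ evaluations. They also argue that three classical forms of momentum bring no gain, and they ask for better variance reduction and for a momentum suited to function differences.

We determine when such improvements are possible. Let $\mathrm{Calls}^\star$ be the minimax number of evaluations. For $\kappa,T\ge C$ and $d\ge C\log(mT)$, we prove
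$$c\,dmT\,e^{-C\omega}\;\le\;\mathrm{Calls}^\star\;\le\;C\,dmT\,e^{-c\sqrt\omega}.\tag{1}$$
Throughout, $c$ and $C$ denote positive universal constants. The bounds match when $\omega=O(1)$. This includes the usual limit in which $L,G,F_0$ are fixed and $\varepsilon\to0$. When $\omega\to\infty$, the rate $dmT$ can be beaten by an unbounded factor.

The threshold has a geometric explanation. A descent path of a Lipschitz function can be extrapolated profitably unless its average velocity changes by about $1/\kappa$. To be hard to follow, the path must turn by that amount at each of about $\log T$ scales. In Euclidean space these turns add up in squares, so a path of bounded speed can afford about $\kappa^2$ of them. Our lower bound builds such a path, and our algorithm profits when the turns run out.

## 2 Related Work

**Random search.** The stochastic three points method is due to Bergou et al. [2]. Minibatch versions are analyzed in [3, 1]. Extrapolating a successful displacement goes back to the pattern moves of Hooke and Jeeves [4].

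**Gradient-estimation methods.** Two-point estimators give the rates $O(dnT)$ and $O(d\kappa^2T)$ [5, 6], the latter through the variance bound of Shamir [7]. We use the Poincaré form of that bound, as in [8]. If the components themselves are $L$-smooth, recursive variance reduction replaces the factor $n$ by $\sqrt n$ [9].

**Lower bounds.** The closest work is that of Xia and Yuan [10], who study the same oracle with a mean-square Lipschitz condition. They prove $\Omega(d\kappa^2\min\{T,\kappa^2\})$ when the number of components is unrestricted, and $\Omega(d\min\{T,\kappa^2\})$ when $n=1$. Both need $d\gtrsim\min\{T,\kappa^2\}$, up to logarithms.

For unrestricted $n$, they extend the linear dependence on $T$ to $T\le\kappa^{2p}$, with constants that depend on $p$. For arbitrarily large gaps their bound grows only like $\log T$. They ask whether linear dependence on the gap becomes optimal above some dimension. Zhang et al. [11] reach logarithmic dimension, but confine queries and outputs to a ball.

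**Related techniques.** The classical hard instance of Carmon et al. [12] has gradients of order $\varepsilon\sqrt T$, so it is admissible here only for $T\lesssim\kappa^2$. Hidden descent paths are used in low dimension in [13, 14, 15, 16]. The construction in [16] is hierarchical, like ours, but is not subject to a Lipschitz bound. Spreading a hidden direction over the components of a finite sum appears in [17]. Our stage-by-stage simulation of the oracle follows [12, 10]. The principle that squared turns are summable over scales is the one behind Jones's traveling salesman theorem [18].

**Our contribution in context.**

- **Finite sums.** We obtain the tight rate for every $n$, in logarithmic dimension and for gaps up to $e^{O(\kappa^2)}$. Algorithms may choose and reuse components freely.
- **Large gaps.** For all $T$, we raise the known logarithmic growth of the lower bound to $T^{1-C/\kappa^2}$.
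- **Momentum.** We give an algorithm whose cost is sublinear in the gap, uniformly in the dimension. With the lower bound, this answers the question of [10]: linear dependence is optimal exactly when $\omega=O(1)$.

## 3 General Algorithmic Framework

### 3.1 Assumptions and oracle

**Assumption 1.** The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $d\ge2$. Every $f_i$ is $G$-Lipschitz, $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le F_0$.

A query $(i,x)$ returns the exact value $f_i(x)$. Algorithms may be adaptive and randomized, and may query or output any point. We write $\mathrm{Calls}^\star$ for the smallest query budget with which some algorithm, on every instance, outputs $x$ with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$.

Replacing $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$, we may assume
$$L=\varepsilon=1,\qquad G=\kappa\ge1,\qquad F_0=T\ge1.$$
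The algorithms are stated in these units.

### 3.2 Algorithm

We use the method of [1] without snapshots.

> **Algorithm 1 (Random search).** Set $\eta=1/(96\sqrt d)$ and $b=\lceil2^{15}\kappa^2\rceil$. At iteration $t$:
> 1. Draw $s_t$ uniformly from the unit sphere.
> 2. Draw $b$ independent uniform indices. If $b\ge n$, use all $n$ indices instead.
> 3. Let $M_t^\pm$ be the average of these components at $x_t\pm\eta s_t$.
> 4. Set $x_{t+1}=x_t-\eta\,\mathrm{sign}(M_t^+-M_t^-)\,s_t$, with $\mathrm{sign}(0)=1$.

### 3.3 Descent bound

**Lemma 3.1 (Descent).** Conditionally on the past,
$$\mathbb E f(x_{t+1})\le f(x_t)-\frac1{192\,d}\Big(\|\nabla f(x_t)\|-\frac1{16}\Big).$$

Summing over $\lceil3072\,dT\rceil$ iterations shows that a uniformly chosen iterate has expected gradient norm at most $1/8$. Markov's inequality gives the following.

**Proposition 3.2.** Algorithm 1 finds an $\varepsilon$-stationary point with probability at least $7/8$ using $O(dmT)$ evaluations.

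## 4 Finite Sums and the Limits of Variance Reduction

**Theorem 4.1 (Lower bound).** If $\kappa,T\ge C$ and $d\ge C\log(mT)$, then for every $n\ge1$,
$$\mathrm{Calls}^\star\ge c\,d\,\min\{n,\kappa^2\}\,T^{\,1-C/\kappa^2}.$$

**The construction.** One coordinate plays the role of time. At each time, the function of the other coordinates is a stack of nested wells with flat floors. We call the trace of a well in space-time a tube. The innermost floor descends with time and the other floors rise, so jumping ahead in time does not help.

New tubes are born at regular intervals. Most die quickly, and a few grow large enough to hold the accumulated depth within the Lipschitz bound. A growing tube drifts in a secret random direction, which keeps it hidden inside the older tubes. These directions are nearly orthogonal, so about $\kappa^2$ tubes can drift at once at speed $1/\kappa$.

At the birth of a tube, a shallow quadratic bowl points to it. The bowl is affine in the secret direction, so this direction can be split into $m$ additive shares held by different components. An exact evaluation then gives one linear measurement of one share. Locating the tube takes $\Omega(dm)$ such measurements. Appendix C contains the proof.

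**Discussion.** Suppose $\omega=O(1)$. If $n\le\kappa^2$, evaluating the full sum at every iteration is optimal. If $n\ge\kappa^2$, fresh minibatches are optimal. No value of $n$ allows a gain from variance reduction.

The scheme of [1] improves on full passes when $n\ge d\kappa^2$. In that range the optimal rate is below its bound by a factor $d^{1/3}(n/\kappa^2)^{2/3}\ge d$. Theorem 4.1 also applies to the larger $(L_0,L_1)$-smooth class of [1], with $L=L_0$.

## 5 Momentum through Pattern Moves

The momenta examined in [1] average scalar differences taken along different directions. We instead reuse whole displacements, at every scale. Set
$$k=\lfloor\tfrac14\log_2T\rfloor,\qquad\gamma=\frac1{576\,\kappa\sqrt k},\qquad S=\Big\lceil\frac{3T}{(2+\gamma)^k}\Big\rceil,$$
and, for $0\le\ell\le k$,
$$S_\ell=\frac S2(2+\gamma)^\ell,\qquad\sigma_\ell=\frac1{36}\Big(1-\frac\ell{2k}\Big).$$

> **Algorithm 2 (Recursive pattern search).**
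>
> $P_0(x)$ runs a *block* of $1536\,dS$ iterations of Algorithm 1 from $x$ and returns the last point.
>
> $P_{\ell+1}(x)$ does the following.
> 1. Set $y=P_\ell(x)$ and $v=y-x$.
> 2. If $\|v\|\le kS_\ell$, place a grid of spacing at most $S_\ell/(16\kappa)$ on the segment $[y,y+2v]$. At each grid point $w$, estimate $f(y)-f(w)-\sigma_\ell\|w-y\|$ to accuracy $S_\ell/16$ with a minibatch.
> 3. If some estimate is at least $5S_\ell/16$, return $P_\ell(w)$ for one such $w$. Otherwise return $P_\ell(y)$.
>
> Run $P_k(0)$. Draw five uniform iterates from each block, estimate their gradients to accuracy $1/4$, and output the one with the smallest estimated norm.

**Theorem 5.1 (Sublinear dependence on the gap).** For all $d\ge2$ and $n\ge1$,
$$\mathrm{Calls}^\star\le C\,d\,\min\{n,\kappa^2\}\,T\exp\big(-c\sqrt{\log T}/\kappa\big).$$
The bound is attained by Algorithm 2 when $T\ge C$ and $\omega\ge1$, and by Algorithm 1 otherwise.

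**Why it works.** The analysis charges each move for its length. A successful extrapolation gives extra decrease at almost no cost. A failed one forces the next move to differ from the previous one, which lowers the charge for the combined move. In both cases the guaranteed decrease is multiplied by $2+\gamma$, while the work only doubles.

The proof, in Appendix D, uses only $\frac1n\sum_i\mathrm{Lip}(f_i)^2\le G^2$. It therefore also covers the model of [10].

## 6 Significance of the Results

**A sharp threshold.** Theorems 4.1 and 5.1 give (1). Along any family of parameters satisfying the hypotheses of Theorem 4.1, the ratio $\mathrm{Calls}^\star/(dmT)$ stays bounded away from zero if and only if $\omega$ stays bounded.

**The dimension must grow with the gap.** A variant of the trapping methods of [14, 15] gives the following.

**Proposition 6.1.** With $K=\lceil\log_2(4T)\rceil$, we have $\mathrm{Calls}^\star\le nK(48\kappa K)^d$.

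In fixed dimension the dependence on the gap is thus polylogarithmic. For $n\le\kappa^2$ and large $T$, the rate $dmT$ can be optimal only if $d\gtrsim\log T/\log(\kappa\log T)$.

**Gradient oracles.** The threshold also appears when gradients are available.

**Corollary 6.2.** Let $n=1$, and let each query return $(f(x),\nabla f(x))$. In every dimension, a deterministic algorithm finds an $\varepsilon$-stationary point with $CTe^{-c\sqrt\omega}$ queries. If $\kappa,T\ge C$ and $d\ge C\log T$, every randomized algorithm needs $cTe^{-C\omega}$ queries.

**Nonsmooth objectives.** A point is $(\delta,\varepsilon)$-Goldstein stationary if some convex combination of subgradients within distance $\delta$ has norm at most $\varepsilon$. For an $(\varepsilon/\delta)$-smooth function, such a point is $2\varepsilon$-stationary. This standard reduction [19, 10] turns Theorem 4.1 into the following statement.

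**Corollary 6.3.** Suppose $\kappa\ge C$, $n\ge\kappa^2$, $C\le F_0/(\delta\varepsilon)\le e^{\kappa^2}$ and $d\ge C\log(\kappa F_0/(\delta\varepsilon))$. Then finding a $(\delta,\varepsilon)$-Goldstein stationary point of an average of $G$-Lipschitz functions requires $\Omega(dG^2F_0/(\delta\varepsilon^3))$ evaluations.

This matches the upper bound of Kornowski and Shamir [20], even for exponentially small $\delta$.

## 7 Limitations, Future Work, and Conclusion

**Limitations.** When $\omega\to\infty$, the factors $e^{-C\omega}$ and $e^{-c\sqrt\omega}$ in (1) do not match. The constants in the lower bound are very large. Algorithm 2 gains only at exponentially large gaps, so its role is to locate the threshold rather than to serve in practice.

**Future work.** The main open questions are the exact rate beyond the threshold and the complexity in dimensions below $\log(mT)$.

**Conclusion.** For Lipschitz components with a smooth average, plain minibatch random search is minimax optimal for every number of components, once the dimension is logarithmic. It stops being optimal exactly when $\log(LF_0/\varepsilon^2)$ outgrows $G^2/\varepsilon^2$.

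# Supplementary Materials

## A Preliminaries

**Lemma A.1 (Random directions).** Let $s$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$. For every vector $g$,
$$\frac{\|g\|}{2\sqrt d}\le\mathbb E|\langle g,s\rangle|\le\frac{\|g\|}{\sqrt d}.$$
For every $\lambda$-Lipschitz function $\varphi$ and every $r>0$,
$$\mathbb E\Big(\frac{\varphi(x+rs)-\varphi(x-rs)}{2r}\Big)^2\le\frac{2\lambda^2}d.$$

*Proof.* The first claim follows from $\mathbb Es_1^2=1/d$, $\mathbb Es_1^4\le3/d^2$ and Hölder's inequality. The difference quotient is odd and $\lambda$-Lipschitz in $s$. The Poincaré inequality on the sphere bounds its second moment by $\lambda^2/(d-1)$. ∎

**Lemma A.2 (Gaussian vectors).** If $X\sim N(0,I_D/D)$, then $\mathbb P(\|X\|>2)\le e^{-D/2}$. If $X$ is any Gaussian vector in $\mathbb R^D$ whose covariance has at least $D/2$ eigenvalues $\ge1/(2D)$, then $\mathbb P(\|X-x\|\le1/5)\le e^{-D/8}$ for every $x$.

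*Proof.* The first claim is Gaussian concentration. For the second, let $\lambda_i$ be the eigenvalues. Then
$$\mathbb Ee^{-D\|X-x\|^2}\le\prod_i(1+2D\lambda_i)^{-1/2}\le2^{-D/4}.$$
By Markov's inequality, the probability is at most $e^{D/25}2^{-D/4}\le e^{-D/8}$. ∎

## B Analysis of Random Search

*Proof of Lemma 3.1.* Write $(M_t^+-M_t^-)/(2\eta)=a+e$, where $a=\langle\nabla f(x_t),s_t\rangle$. The error $e$ is the sum of a Taylor error for $f$, of size at most $\eta/2$, and a sampling error. The sampling error is zero for the full sum. Otherwise its second moment is at most $2\kappa^2/(bd)$ by Lemma A.1.

If $a+e$ and $a$ have different signs, then $|e|\ge|a|$. Hence $\mathrm{sign}(a+e)\,a\ge|a|-2|e|$ in all cases. Smoothness now gives
$$
\begin{aligned}
\mathbb Ef(x_{t+1})-f(x_t)&\le-\eta\,\mathbb E|a|+2\eta\,\mathbb E|e|+\frac{\eta^2}2\\
&\le-\frac\eta{2\sqrt d}\Big(\|\nabla f(x_t)\|-3\eta\sqrt d-4\kappa\sqrt{2/b}\Big).
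\end{aligned}
$$
Each of the last two terms in the bracket is at most $1/32$ in size. ∎

## C Proof of the Lower Bound

The notation introduced in this appendix is local to it. Fix $B=2^{60}$, integers $h,k\ge2$, and an integer $1\le\bar m\le\min\{n,h\}$. Constants may depend on $B$, but not on $h,k,\bar m,n$ or $d$. Points are written $(t,z)\in\mathbb R\times\mathbb R^D$, where $D=d-1$.

Fix a $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\theta'\le2$ on $(0,1)$. Put $\phi(s)=\theta(2-2s)$. Thus $\phi=1$ on $[0,\frac12]$ and $\phi=0$ on $[1,\infty)$.

### C.1 The schedule of the tubes

Tubes are indexed by their birth times $b\in\{0,B,2B,\dots,b_*\}$, where $b_*=B^k-B$. Write $b^-=b-B$. Let $\nu(b)$ be the largest $\nu\le k$ such that $B^\nu$ divides $b$. The *age* of $b$ at time $t$ is $t-b$. The tube is *alive* when
$$0\le t-b\le B^{\nu(b)}+\tfrac12B^{\nu(b)-1}.$$

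Set
$$\rho_\ell=\max\{B^{2\ell/3},\,B^\ell/\sqrt h\}.$$
Then $\rho_0=1$ and $B^{2/3}\le\rho_{\ell+1}/\rho_\ell\le B$.

We use clocks to limit how many tubes drift at once. Let $\psi_0(t)=t$. For $g\ge1$, let $M_g=B^{gh}$ and
$$\psi_g(jM_g+s)=jM_g+M_g\,\theta(4s/M_g-1),\qquad j\in\mathbb Z,\quad0\le s<M_g.$$
The function $\psi_g$ is smooth and nondecreasing, and it fixes the multiples of $M_g$. It varies only when $t\bmod M_g\in(M_g/4,M_g/2)$.

With $g(\ell)=\lfloor\max\{\ell-1,0\}/h\rfloor$, the radius of tube $b$ is
$$r_b(t)=1+\sum_{\ell=0}^{\nu(b)-1}(\rho_{\ell+1}-\rho_\ell)\,\theta\big(2B^{-\ell}\psi_{g(\ell)}(t-b)-1\big).$$
Since $\psi_{g(\ell)}$ fixes $B^\ell/2$ and $B^\ell$, the $\ell$-th term varies only at ages in $(B^\ell/2,B^\ell)$. At these ages we say that $b$ *grows at level $\ell$*. Such a tube is a multiple of $B^{\ell+1}$, so at most one tube grows at each level at a given time. During this growth,
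$$|r_b'|\le C\rho_\ell B^{-\ell},\qquad|r_b''|\le C\rho_\ell B^{-\ell}\beta_\ell,\tag{2}$$
where $\beta_\ell=B^{-\ell}$ if $g(\ell)=0$ and $\beta_\ell=1/M_{g(\ell)}$ otherwise. Note that $\sum_\ell\beta_\ell\le2+h\sum_{g\ge1}B^{-gh}\le C$.

The *level* of a living tube is $\ell=\#\{0\le i<\nu(b):B^i\le t-b\}$. This agrees with the level at which it grows, if it is growing. It satisfies
$$r_b\ge\rho_\ell,\qquad B^\ell\text{ divides }b,\qquad t-b\le B^\ell+\tfrac12B^{\ell-1}.\tag{3}$$

Finally, a tube $b\ne0$ is *secret* unless $0<b\bmod M_g<M_g/2$ for some $1\le g\le k/h$. Tube $0$ is not secret.

**Lemma C.1 (Schedule).**

(a) If $a$ is alive at time $t$, then $\sum_{a<b\le t}r_b^2\le4B^{-1/3}r_a^2$, and every younger living tube has a smaller level than $a$.

(b) At every time, $\sum_{b\text{ secret}}(r_b')^2\le C$.

(c) Every non-secret $b\ne0$ has a *host* $a<b$ with these properties: $a$ is secret or zero, no tube in $(a,b]$ is secret, and $a$ is alive whenever $b$ is.

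(d) The tube $b_*$ is secret, and the number $J$ of secret tubes is at least $\frac12B^{k-1}2^{-k/h}$.

*Proof.* (a) Let $\ell$ be the level of $a$, and let $a<b\le t$. Then $\ell\ge1$. We always have $r_b\le\rho_{\nu(b)}$. If $\nu(b)\ge\ell$, then $b\ge a+B^\ell$, so (3) gives $t-b\le\frac12B^{\ell-1}$ and hence $r_b\le\rho_{\ell-1}$. Thus $r_b\le\rho_{\min\{\nu(b),\ell-1\}}$, which proves the claim about levels.

The interval $(a,t]$ contains at most $2B^{\ell-i}$ multiples of $B^i$ for $i<\ell$. Therefore
$$\sum_{a<b\le t}r_b^2\le\sum_{i<\ell}2B^{\ell-i}\rho_i^2\le2\rho_\ell^2\sum_{j\ge1}B^{-j/3}\le4B^{-1/3}r_a^2.$$

(b) Let $\bar\ell$ be the highest level of a secret tube with $r_b'\ne0$, and let $g=g(\bar\ell)$. Then $\bar\ell\le(g+1)h$.

If $g\ge1$, then $t\bmod M_g\in(M_g/4,M_g/2)$. Every secret tube born so far then has age greater than $M_g/4$, so it can grow only at a level $\ell\ge gh$. This last inequality is trivial if $g=0$.

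At most $h+1$ levels therefore contribute. By (2), the sum is at most $C\sum_\ell B^{-2\ell/3}+C(h+1)/h\le C$.

(c) Take the largest $g\le k/h$ with $0<b\bmod M_g<M_g/2$, and set $a=b-(b\bmod M_g)$. No tube in $(a,b]$ is secret.

For $g'\le g$ we have $a\bmod M_{g'}=0$. For $g<g'\le k/h$ we have $b\bmod M_{g'}\ge M_{g'}/2$. The same then holds for $a$, because $M_g$ divides $M_{g'}/2$. So $a$ is secret or zero.

Finally, $\nu(b)<gh\le\nu(a)$. Hence $b$ dies before $b+2M_g/B\le a+M_g$, at which time $a$ is still alive.

(d) A nonzero tube is secret if its base-$B$ digits in positions $gh-1$, for $1\le g\le k/h$, are all at least $B/2$. This digit condition holds for $b_*$, and for a fraction $2^{-\lfloor k/h\rfloor}$ of the $B^{k-1}$ tubes. The factor $\frac12$ accounts for excluding tube $0$. ∎

### C.2 The depths

For every tube $b$, and also for $b=-B$, let
$$\tau_b(t)=\int_0^t\Big[1-\theta\big(16(s-b-B)-1\big)\Big]ds.$$
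Thus $\tau_b(t)=t$ for $t\le b+B+\frac1{16}$, and $\tau_b$ is constant for $t\ge b+B+\frac18$.

For a tube $b$ with $\nu=\nu(b)$, let
$$\chi_b(t)=1-\theta\big(4B^{1-\nu}(t-b-B^\nu)-1\big).$$
This function equals $1$ up to age $B^\nu+\frac14B^{\nu-1}$. After that the tube *fades*, and $\chi_b$ reaches $0$ when the tube dies. Define
$$Y_{-B}=\tau_{-B},\qquad Y_b=\chi_b\tau_b+(1-\chi_b)Y_{b^-},\qquad H_b=Y_b-Y_{b^-}.$$
All these functions are smooth and deterministic.

**Lemma C.2 (Depths).**

(a) We have $H_b\ge0$ and $Y_b\le\tau_b\le t$. Moreover, $H_b=0$ for $t\le b+\frac1{16}$ and after $b$ dies.

(b) While $b$ is alive, $|Y_b'|,|Y_b''|\le C$. If also $t\ge b+B+\frac18$, then $Y_b'\le0$.

(c) If $b$ is alive with level $\ell$, then $H_b\le CB^\ell$.

*Proof.* (a) By induction, $Y_{b^-}\le\tau_{b^-}\le\tau_b$. Now use $H_b=\chi_b(\tau_b-Y_{b^-})$. For $t\le b+\frac1{16}$ we have $Y_{b^-}=\tau_{b^-}=t=\tau_b$.

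(b) Before the fade, $Y_b=\tau_b$ and the claims are clear. Consider the fade. Let $\nu=\nu(b)$, and let $\pi$ be the largest multiple of $B^{\nu+1}$ below $b$. If $b=0$, take $\pi=-B$ instead.

Every tube $a\in(\pi,b)$ has $\nu(a)\le\nu$ and $a+B^{\nu(a)}\le b$, so it is already dead. If $\pi\ge0$, it does not start to fade before $\pi+B^{\nu+1}+\frac14B^\nu$, which is after $b$ dies. During the fade we therefore have
$$Y_b=\tau_\pi+\chi_b(\tau_b-\tau_\pi).$$
Here $\tau_\pi$ and $\tau_b$ are constant, and $0\le\tau_b-\tau_\pi\le B^{\nu+1}$. The claims follow from $\chi_b'\le0$ and $|\chi_b'|,|\chi_b''|\le CB^{-\nu}$.

(c) For $b=0$, use $H_0\le t$ and (3). Otherwise let $a$ be the largest multiple of $B^{\ell+2}$ strictly below $b$.

Tube $a$ has not started to fade. If $a>0$, its fade starts no earlier than $b+\frac14B^{\ell+1}\ge t$. If $a=0$, its fade starts after all other tubes have died. Hence $Y_{b^-}\ge Y_a=\tau_a\ge a$, and $H_b\le t-a\le B^{\ell+2}+2B^\ell$. ∎

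### C.3 The random centers

For each secret $b$, draw independent vectors $\xi_{b,1},\dots,\xi_{b,\bar m}\sim N(0,I_D/D)$ and set
$$u_b=\bar m^{-1/2}\sum_j\xi_{b,j}.$$
For the other tubes, all these vectors are zero. Define
$$c_b(t)=10\sum_{a\le b}r_a(t)u_a,\qquad\phi_b(t,z)=\phi\big(\|z-c_b(t)\|/r_b(t)\big).$$

Let $\mathcal G$ be the event that all $\xi_{b,j}$ and $u_b$ have norm at most $2$ and that, for every $t$ and every interval $I$ of tubes,
$$\Big\|\sum_{a\in I}r_au_a\Big\|\le3\Big(\sum_{a\in I}r_a^2\Big)^{1/2},\qquad\Big\|\sum_{a\in I}r_a'u_a\Big\|\le1+2\Big(\sum_{a\text{ secret}}(r_a')^2\Big)^{1/2}.$$

**Lemma C.3 (Nesting and speed).** We have $\mathbb P(\mathcal G^c)\le C\bar mB^{4k}e^{-D/2}$. On $\mathcal G$, the following hold.

(a) If $a$ is alive and $a<b\le t$, then $\|c_b-c_a\|+2r_b\le r_a/16$.

(b) If $b$ is alive with level $\ell$, then $\|c_b'\|+|r_b'|\le C$ and $\|c_b''\|+|r_b''|\le C\rho_\ell B^{-\ell}$.

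*Proof.* The radii are constant outside $[0,B^k]$. On this interval take a grid of spacing $cB^{-k}$. Apply the first part of Lemma A.2 to every $\xi_{b,j}$ and $u_b$, and to both sums for every $I$ and every grid point. Outside the stated failure probability, both inequalities hold on the grid with factor $2$ and no additive term.

By (2), both sides are $CB^k$-Lipschitz in $t$. Leaving the grid therefore costs at most an additive $1$. Since $r_a\ge1$, this gives $\mathcal G$.

By Lemma C.1(a), the left side in (a) is at most $32\cdot2B^{-1/6}r_a=r_a/16$. The first bound in (b) follows from Lemma C.1(b) and (2).

For the second bound, every growing tube $a\le b$ has level at least $\ell$, by Lemma C.1(a). Since $\rho_iB^{-i}$ is nonincreasing, (2) bounds the total by $C\sum_{i\ge\ell}\rho_iB^{-i}\beta_i\le C\rho_\ell B^{-\ell}$. ∎

### C.4 The objective and its components

Let $b\ne0$. For $t\in[b,b+\frac14]$, we have $r_b=1$, and $b^-$ is alive with a constant radius $R_b\in\{\rho_1,\rho_2\}$. Let $\zeta(s)=\theta(16s)\theta(4-16s)$. This function is supported on $[0,\frac14]$ and equals $1$ on $[\frac1{16},\frac3{16}]$.

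With $y=z-c_{b^-}(t)$, define the bowl
$$W_b(t,z;u)=-\zeta(t-b)\left[\int_{\|y\|}^\infty s\,\phi\Big(\frac s{2R_b}\Big)ds+10\,\phi\Big(\frac{2\|y\|}{R_b}\Big)\langle u,y\rangle\right].$$
It is smooth, affine in $u$, and zero for $\|y\|\ge2R_b$. On $\mathcal G$, with $u=u_b$ and $\zeta=\zeta(t-b)$,
$$
\begin{aligned}
\nabla_zW_b&=\zeta\,(z-c_b)&&\text{if }\|y\|\le R_b/4,\\
\|\nabla_zW_b\|&\ge\zeta\,(R_b/4-100)\ge\zeta&&\text{if }R_b/4\le\|y\|\le R_b/2,\\
\nabla_zW_b&=\zeta\,(z-c_{b^-})&&\text{if }R_b/2\le\|y\|\le R_b.
\end{aligned}\tag{4}
$$

For small universal constants $\delta_1,\delta_2\in(0,1]$, chosen below, set
$$\Psi=Y_{-B}+\sum_bH_b\phi_b,\qquad\Phi=t-2\Psi+\delta_1\sum_{b\ne0}W_b(\cdot\,;u_b),\qquad\bar f=\Phi+\delta_2\sqrt{1+\|z\|^2}.$$

Split $\{1,\dots,n\}$ into $\bar m$ classes of nearly equal size, with frequencies $p_j\ge1/(2\bar m)$. For $i$ in class $j$, define $\bar f_i$ by the same formula as $\bar f$, with $W_b(\cdot\,;u_b)$ replaced by
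$$W_b\big(\cdot\,;\xi_{b,j}/(p_j\sqrt{\bar m})\big).$$
The centers are left unchanged. Since $W_b$ is affine in $u$, the average of the $\bar f_i$ is exactly $\bar f$.

**Lemma C.4 (Regularity).** On $\mathcal G$, the function $\bar f$ is $C_1$-smooth, every $\bar f_i$ is $C_1\sqrt h$-Lipschitz, and $\bar f(0)-\inf\bar f\le2B^k$. Here $C_1$ is universal.

*Proof.* By continuity of the derivatives, we may ignore the finitely many birth and death times. Let $b$ be the youngest living tube with $\|z-c_b\|\le r_b$. By Lemma C.3(a), every older living tube $a$ has $\phi_a=1$ near $(t,z)$. Locally, therefore,
$$\Psi=Y_{b^-}+H_b\phi_b=(1-\phi_b)Y_{b^-}+\phi_bY_b.\tag{5}$$
Here $Y_{b^-}$ equals $Y_a$ for the preceding living tube $a$, or $Y_{-B}$ if there is none. If no living tube contains the point, then $\Psi=Y_{-B}$ locally.

Let $\ell$ be the level of $b$. The chain rule and Lemma C.3(b) give
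$$\|\nabla\phi_b\|\le\frac C{\rho_\ell},\qquad\|\nabla^2\phi_b\|\le\frac C{r_b^2}+\frac{C(\|c_b''\|+|r_b''|)}{r_b}\le CB^{-\ell}.$$
By Lemma C.2, $\|\nabla^2\Psi\|\le C$ and $\|\nabla\Psi\|\le C+CB^\ell/\rho_\ell\le C\sqrt h$.

At most one bowl is present at any time. Its value and first two derivatives are bounded by $C(1+\|u\|)$. We have $\|u\|\le2$ in $\bar f$, and $\|u\|\le4\sqrt{\bar m}\le4\sqrt h$ in the components. This proves the first two claims.

Finally, $\Psi\le Y_{b_*}\le\min\{t,B^k+1\}$. Take $\delta_1$ small enough that the bowl term of $\bar f$ has size at most $1$. Then $\bar f\ge-B^k-2$, while $\bar f(0)=\delta_2\le1$. ∎

**Lemma C.5 (Stationary points).** There is a universal $c_0>0$ such that, on $\mathcal G$, $\|\nabla\bar f(t,z)\|\le c_0$ implies $\|z-c_{b_*}(t)\|\le r_{b_*}(t)$.

*Proof.* We first show that $\|\nabla\Phi\|\ge c$ when $t\ge\frac14$ and $\|z-c_{b_*}\|>r_{b_*}$. Again we may ignore birth and death times.

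With $b$ as in (5), let
$$w=c_b'+r_b'\,\frac{z-c_b}{r_b},\qquad Q=(1-\phi_b)Y_{b^-}'+\phi_bY_b'.$$
If there is no such $b$, let $w=0$ and $Q=Y_{-B}'=0$. We have $\|w\|\le C$, and the derivative of $\phi_b$ along $(1,w)$ is zero. The derivative of $\Phi$ along $(1,w)$ is thus $1-2Q$ plus a bowl term.

Fix $\delta_1$ so that this bowl term is at most $\frac14$ in size. If $Q\notin[\frac14,\frac34]$, then $\|\nabla\Phi\|\ge c$. Suppose that $Q\in[\frac14,\frac34]$. There are three cases.

*Case 1: $t\in[e+\frac1{16},e+\frac3{16}]$ for a tube $e\ne0$.* Here $Y_e'=1$, and all living tubes older than $e^-$ have $Y'\le0$. So $\phi_e=1$ would give $Q=1$, and $\phi_{e^-}=0$ would give $Q\le0$. Hence
$$\|z-c_e\|>\tfrac12,\qquad\|z-c_{e^-}\|<R_e.$$
In the three regions of (4), the vector $-2\nabla_z\Psi$ is respectively a nonnegative multiple of $z-c_e$, zero, and a nonnegative multiple of $z-c_{e^-}$. Since $\zeta(t-e)=1$, we obtain $\|\nabla_z\Phi\|\ge\delta_1/2$.

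*Case 2: $t\in[e+\frac3{16},e+B+\frac1{16}]$ for a tube $e$.* Here $Y_e=t$, all later tubes have $H=0$, and all older living tubes have $-C\le Y'\le0$. Since $Q>0$, we must have $\phi_e>0$ and
$$Q=\phi_e+(1-\phi_e)Y_{e^-}'.$$
The condition on $Q$ forces $\frac14\le\phi_e\le1-c$. On this range $|\phi'|\ge c$. Also $r_e\le\rho_2\le B^2$ and $H_e\ge t-\tau_{e^-}\ge\frac1{16}$. Thus $-2\nabla_z\Psi$ is a positive multiple of $z-c_e$ with norm at least $c$.

The only bowls that can be present are $W_e$ and $W_{e+B}$. By the first and third lines of (4), respectively, their $z$-gradients at this point are nonnegative multiples of $z-c_e$. Hence $\|\nabla_z\Phi\|\ge c$.

*Case 3: $t\ge b_*+B+\frac1{16}$.* Every living tube other than $b_*$ has $Y'\le0$. The point lies outside tube $b_*$, so $Q\le0$. This case cannot occur.

Now choose $\delta_2$ at most half of the lower bound just obtained. Then $\|\nabla\bar f\|\ge c$ at the same points.

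For $t\le\frac14$, we have
$$\bar f=t-2Y_{-B}-2H_0\,\phi(\|z\|)+\delta_2\sqrt{1+\|z\|^2},\qquad Y_{-B}+H_0=t.$$
If $\|z\|\le\frac12$, then $\partial_t\bar f=-1$. Otherwise the radial derivative is at least $\delta_2/\sqrt5$. Take $c_0$ smaller than all these bounds. ∎

### C.5 The cost of locating the tubes

Let $q=\lfloor\bar mD/4\rfloor$.

**Lemma C.6 (Queries).** Suppose an algorithm makes fewer than $Jq$ queries. The probability that $\mathcal G$ holds and its output satisfies $\|\nabla\bar f\|\le c_0$ is at most $J^2q\,e^{-D/8}$.

*Proof.* Fix the algorithm's seed, and count its output as a final query. Divide the queries into at most $J$ consecutive phases of length $q$. Assign the secret tubes to the phases in increasing order.

*A simulated oracle.* In the phase of tube $b$, answer with the formula for $\bar f_i$ after deleting the terms $H_a\phi_a$ with $a\ge b$ and the bowls $W_a$ with $a>b$. The answer is determined by the vectors of the tubes before $b$ and by one linear measurement
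$$\langle\xi_{b,j},\,z-c_{b^-}(t)\rangle,$$
where $j$ is the class of $i$. Call the query a *hit* if $\|z-c_a(t)\|\le2r_a(t)$ for some secret $a\ge b$.

*The simulation is exact until a hit.* Every deleted term is supported in a closed set
$$\{(t,z):a\text{ is alive and }\|z-c_a\|\le2r_a\}$$
for some tube $a\ge b$. If $a$ is not secret, Lemma C.1(c) shows that its host is at least $b$, and hence secret. On $\mathcal G$, the set lies inside that host by Lemma C.3(a).

So, on $\mathcal G$, a simulated run without hits coincides with the true run. Its output is then not $c_0$-stationary, by Lemma C.5 and because $b_*$ is secret.

*Hits are unlikely.* We work in the simulated run and do not condition on $\mathcal G$. Fix a query in the phase of $b$ and a secret tube $a\ge b$. Condition on the vectors of all tubes before $a$ and on the measurements made so far. The query and $c_{a^-}$ are then determined. Since $c_a=c_{a^-}+10r_au_a$, a hit on $a$ means that $u_a$ lies in a fixed ball of radius $1/5$.

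If $a>b$, then $u_a$ still has law $N(0,I_D/D)$.

If $a=b$, condition on the measurements one at a time. The vectors $\xi_{b,j}$ remain independent and Gaussian, with covariances $(I-\Pi_j)/D$, where $\Pi_j$ projects onto the span of the directions measured in class $j$. Hence $u_b$ is Gaussian with covariance
$$\frac{I-\bar\Pi}D,\qquad\bar\Pi=\frac1{\bar m}\sum_j\Pi_j,\qquad\operatorname{tr}\bar\Pi\le\frac q{\bar m}\le\frac D4.$$
At most $D/2$ eigenvalues of $\bar\Pi$ exceed $\frac12$.

In both cases, Lemma A.2 bounds the probability by $e^{-D/8}$. A union bound over the $Jq$ queries and $J$ secret tubes finishes the proof. ∎

### C.6 Proof of Theorem 4.1

Let $h=\lfloor(c_0\kappa/C_1)^2\rfloor$ and $\bar m=\min\{n,h\}$. Let $k$ be the largest integer with $B^k\le c_0^2T/(2C_1)$. For $\kappa,T\ge C$, we have $h,k\ge2$. Set
$$f_i(x)=\frac{\varepsilon\lambda}{c_0}\,\bar f_i(x/\lambda),\qquad\lambda=\frac{C_1\varepsilon}{c_0L}.$$
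By Lemma C.4, Assumption 1 holds on $\mathcal G$. Also, $\|\nabla f(x)\|\le\varepsilon$ if and only if $\|\nabla\bar f(x/\lambda)\|\le c_0$.

If $d\ge C\log(mT)$, the probability bounds in Lemmas C.3 and C.6 are both at most $1/8$. An algorithm with fewer than $Jq$ queries therefore succeeds with probability at most $1/7$ on some admissible instance. By Lemma C.1(d),
$$Jq\ge c\,d\bar m\,B^k2^{-k/h}\ge c\,dm\,T^{1-C/\kappa^2}.\qquad∎$$

## D Analysis of Recursive Pattern Search

We use the units of Section 3. Say that a move from $x$ to $y$ is *$\ell$-good* if
$$f(x)-f(y)\ge S_\ell+\sigma_\ell\,\|(S_\ell,\,y-x)\|,$$
where the norm is the Euclidean norm of $\mathbb R^{1+d}$.

**Lemma D.1 (One level of the recursion).** Consider a call to $P_{\ell+1}$. If its estimates have the required accuracy and both of its calls to $P_\ell$ make $\ell$-good moves, then its own move is $(\ell+1)$-good.

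*Proof.* Write $A=S_\ell$, $\sigma=\sigma_\ell$ and $\sigma'=\sigma_{\ell+1}$. Then $\sigma-\sigma'=1/(72k)$ and $\sigma'\ge1/72$. Let $v,v'$ be the displacements of the two calls, and put
$$p=(A,v),\qquad p'=(A,v'),\qquad\Sigma=\|p\|+\|p'\|.$$
Let $V$ be the total displacement. Since $S_{\ell+1}=(2+\gamma)A$, it suffices to show that $f$ decreases by at least
$$2A+2\gamma A+\sigma'\|(2A,V)\|.\tag{6}$$

*A point $w$ is accepted.* Then $f(y)-f(w)\ge A/4+\sigma\|w-y\|$. By the triangle inequality, the total decrease is at least $2A+A/4+\sigma\|(2A,V)\|$. This exceeds (6).

*No point is accepted.* Now $(2A,V)=p+p'$, and the decrease is at least $2A+\sigma\Sigma$. With $\Gamma=\Sigma-\|p+p'\|\ge0$, it suffices to prove
$$\frac\Sigma{72k}+\frac\Gamma{72}\ge2\gamma A.\tag{7}$$
If $\|v\|>kA$, the first term is enough. Otherwise the segment was searched.

Put $\alpha=\|p'\|/\|p\|$. Expanding the squares gives
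$$2\Sigma\Gamma\ge\Sigma^2-\|p+p'\|^2=\frac{\|p'-\alpha p\|^2}\alpha.$$
If $\alpha>2$, the first coordinate alone bounds the right side below by $(\alpha-1)^2A^2/\alpha\ge A^2/2$.

If $\alpha\le2$, consider the $2\kappa$-Lipschitz function
$$\varphi(z)=f(y)-f(y+z)-\sigma\|z\|.$$
Every grid point was rejected, so $\varphi\le3A/8$ at the grid offsets and $\varphi(\alpha v)\le A/2$. The second move is $\ell$-good, so $\varphi(v')\ge A$. Hence $\|v'-\alpha v\|\ge A/(4\kappa)$, and the right side is at least $A^2/(32\kappa^2)$.

In both cases $\Sigma\Gamma\ge A^2/(64\kappa^2)$. By the AM–GM inequality, the left side of (7) is at least
$$\frac2{72}\sqrt{\frac{\Sigma\Gamma}k}\ge\frac{2A}{576\,\kappa\sqrt k}=2\gamma A.\qquad∎$$

Call a block *productive* if more than half of its iterations start at a point with $\|\nabla f\|\le\frac12$.

**Lemma D.2 (Blocks).** Conditionally on its starting point, with probability at least $1-2\kappa^2/S$, a block is productive or makes a $0$-good move.

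*Proof.* Let $N=1536\,dS$, so that $N\eta^2=S/6$. If the block is not productive, Lemma 3.1 shows that its conditional expected decreases sum to at least
$$\frac N{192\,d}\Big(\frac14-\frac1{16}\Big)=\frac{3S}2.$$
Each iteration changes $f$ by at most $\kappa\eta$. The actual decrease thus differs from this sum by a martingale of variance at most $\kappa^2S/6$. By Chebyshev's inequality, the difference is at most $S/2$ except with probability $\kappa^2/S$.

By the upper bound on $\mathbb E|\langle g,s\rangle|$ in Lemma A.1, each step has conditional mean of norm at most $\eta/\sqrt d$. These means sum to a vector of norm at most $16S$. The remaining martingale has second moment at most $S/6$. So the displacement has norm at most $17S$, except with probability $1/S$.

A move with decrease at least $S$ and displacement at most $17S$ is $0$-good, because $S/2+(S/2+17S)/36\le S$. ∎

*Proof of Theorem 5.1.* If $T$ is bounded or $\omega<1$, use Proposition 3.2. Assume then that $T$ is large and $\kappa^2\le\log T$. The algorithm runs $2^k\le T^{1/4}$ blocks, and $S\ge T/3^k\ge T^{3/5}$. With probability at least $0.99$, the conclusion of Lemma D.2 holds for all blocks.

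*The pattern tests.* There are $U=O(2^k\kappa k)$ tests in total. In a test at level $\ell$, one sample $f_i(y)-f_i(w)$ has second moment at most $(2\kappa kS_\ell)^2$. By Chebyshev's inequality, $O(\kappa^2k^2U)$ samples per test make all estimates accurate with probability at least $0.99$. The total cost is $\sqrt T\,(\log T)^{O(1)}$.

*Correctness.* Suppose both events hold and no block is productive. Then Lemma D.1 and induction show that $P_k(0)$ decreases $f$ by at least $S_k>T$, which is impossible. So some block is productive. With probability at least $31/32$, one of its five candidates has gradient norm at most $\frac12$.

*Selecting the output.* This step follows the two-phase method of [6]. At each candidate, average independent copies of
$$\frac d{2r}\big(f_i(x+rs)-f_i(x-rs)\big)s,\qquad r=\frac1{4d}.$$
The bias is at most $dr/2=1/8$, and the second moment is at most $2d\kappa^2$ by Lemma A.1. With $O(d\kappa^22^k)$ copies per candidate, all estimates are within $\frac14$ of the true gradients with probability at least $0.99$. The output then has gradient norm at most $1$. This step costs $O(d\sqrt T\log T)$ evaluations. The overall success probability exceeds $2/3$.

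*Complexity.* The blocks use
$$O(dm\,2^kS)=O\big(dmT(1+\gamma/2)^{-k}\big)=O\big(dmT\,e^{-c\sqrt{\log T}/\kappa}\big)$$
evaluations. Since $S\ge T^{3/5}$, this dominates the other costs. ∎

## E Low Dimension and Gradient Oracles

*Proof of Proposition 6.1.* Let $R_j=4T2^{-j}$ and $\lambda_j=\frac14+\frac j{4K}$. In the manner of Ekeland's variational principle, we construct points $x_0,\dots,x_K$ such that
$$f(y)+\lambda_j\|y-x_j\|\ge f(x_j)\quad\text{whenever }\|y-x_j\|\ge R_j.\tag{8}$$
The gap bound gives (8) for $x_0=0$.

Given $x_j$, take a net of the ball of radius $R_j$ around $x_j$, with resolution $R_j/(16\kappa K)$ and at most $(48\kappa K)^d$ points. Let $x_{j+1}$ minimize $f(y)+\lambda_j\|y-x_j\|$ over this net.

This function is $2\kappa$-Lipschitz, and by (8) its global minimum is attained in the ball. So $x_{j+1}$ is within $R_j/(8K)$ of the global minimum value. The triangle inequality then gives, for all $y$,
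$$f(y)+\lambda_j\|y-x_{j+1}\|\ge f(x_{j+1})-\frac{R_{j+1}}{4K}.$$
This implies (8) for $j+1$.

At the end, $R_K\le1$ and $\lambda_K=\frac12$. If $\nabla f(x_K)\ne0$, apply (8) to a unit step from $x_K$ against the gradient. By smoothness this step lowers $f$ by at least $\|\nabla f(x_K)\|-\frac12$, so $\|\nabla f(x_K)\|\le1$. Each value of $f$ costs $n$ queries. ∎

*Proof of Corollary 6.2.* For the upper bound, gradient descent suffices if $T$ is bounded or $\omega<1$. Otherwise, replace each block of Algorithm 2 by $2S$ normalized gradient steps of length $1$, and stop as soon as $\|\nabla f\|\le1$.

A block that does not stop decreases $f$ by at least $S$ and moves by at most $2S$, so its move is $0$-good. The pattern tests are now exact. Since $S_k>T$, Lemma D.1 forces the algorithm to stop, and it does so within $O(2^kS)$ queries.

For the lower bound, take $\bar m=1$ and use phases of length $q=1$ in the proof of Lemma C.6. The query in the phase of $b$ is chosen before any information about $u_b$ is given, so the same bound on hits applies. Away from hits, the deleted terms vanish together with their gradients. Hence at least $J\ge cTe^{-C\omega}$ queries are needed. ∎
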